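# Gaussian Channels with Polyhedral Quantizers: On Finite Support and Conditions for Uniqueness of the Capacity-Achieving Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vector Gaussian channel followed by a finite quantizer is known to have *some* optimal input with finitely many mass points. This leaves open whether there are other optimal inputs, and whether they can be continuous. For the binomial channel, both questions were settled by counting zeros of a function of one variable. This paper develops a method that works for vector inputs under semialgebraic constraints.

First, for every polyhedral quantizer, every channel matrix and every nonsingular noise covariance, all capacity-achieving inputs are concentrated on one finite set, once inputs with the same conditional output law are identified. Second, consider $d$ real inputs, $m\ge 2d+2$ real receive dimensions, and a receiver made of linear comparators, $m$ of which see noise whose covariance has no vanishing minor. Then there is at most one optimal input for almost every channel matrix and offset. Third, for the peak-limited scalar channel with an even number of quantization levels, the optimal input is unique for all but finitely many amplitudes. The proofs rest on a functional transcendence property of the multivariate normal distribution function.

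## I. Introduction

The channel studied here has input $X\in\mathcal X\subseteq\mathbb R^d$ and output
$$
Y=Q(\mathsf HX+s+Z),\qquad Z\sim\mathcal N(0,\mathsf K). \tag{1}
$$
The matrix $\mathsf H$ is $m\times d$, the offset $s$ lies in $\mathbb R^m$, and $\mathsf K$ is positive definite. The quantizer $Q$ takes values in a finite set $\mathcal Y$ and is *polyhedral*: each cell $Q^{-1}(y)$ is a finite Boolean combination of half-spaces. Cells of measure zero are discarded. Examples are phase quantizers, nearest-neighbor quantizers, and the *comparator receivers*
$$
Q(v)=\operatorname{sign}(\mathsf Vv-\tau), \tag{2}
$$
where $\mathsf V$ has no zero row. The last class contains all banks of analog-to-digital converters (ADCs), with or without analog combining.

The capacity is
$$
C=\sup\{I(X;Y):\ X\in\mathcal X,\ \mathbb E[c(X)]\le\Gamma\}. \tag{3}
$$
Throughout, the set $\mathcal X$ and the cost $c\ge0$ are semialgebraic, and $\Gamma>\inf_{\mathcal X}c$. This covers balls, boxes, polytopes, constant-envelope sets, finite constellations and average power. Taking $c=0$ removes the average constraint. The supremum is attained, for instance, when $c$ is continuous with compact sublevel sets. Our subject is the set of *all* distributions that attain it.

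### A. Literature Review

Witsenhausen [3] showed that a continuous channel with compact input set and finite output has an optimal input with at most $|\mathcal Y|$ mass points. Singh, Dabeer and Madhow [4] obtained $|\mathcal Y|+1$ points for the scalar quantized Gaussian channel with a power constraint. Analogous existence results hold for one-bit MIMO channels [6] and polar quantizers [8]. Explicit optimal inputs are known in special cases [5], [7], and the receiver (2) is studied in [9].

Zieder, Favano, Barletta and Dytso [1], [2] pointed out that such existence results exclude neither continuous optimizers nor multiple ones. They excluded both for the binomial channel, by counting the zeros of the Karush–Kuhn–Tucker (KKT) function and using total positivity. That channel is closely related to (1): if $n$ identical comparators observe one scalar in independent noise, the number that fire is binomial.

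Zero counting and the identity theorem argument of Smith [10] are one-dimensional. An analytic function of several variables can be maximal along a curve. This happens for the unquantized Gaussian channel with inputs in a disk, whose optimal input lives on circles [11]. To our knowledge, no general finiteness or uniqueness theorem was available for (1) with $d\ge2$.

Our method comes from the work of Ax [12] on the exponential function. The passage from flat connections to Lie algebras follows the viewpoint of [13]. Ax's theorem was recently used to show that Gaussian mixtures have finitely many modes, first by Wang for equal covariances; see [14], [15] for that work and the general case. The functions there involve only exponentials. The KKT function of (1) involves normal distribution functions and their logarithms, which Ax's theorem does not cover.

### B. Outline and Contributions

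Sec. II collects the tools, the main one being Proposition 1. Sec. III contains the results.

- Sec. III-A proves that, for every channel (1), all optimal inputs together use only finitely many conditional output laws. No genericity is assumed.
- Sec. III-B proves that the receiver (2) has at most one optimal input for almost every $(\mathsf H,s)$, provided $m\ge2d+2$ and a covariance condition holds. The condition is satisfied by almost every $\mathsf V$ with at least $m$ rows. It excludes per-antenna ADCs with independent noise.
- Sec. III-C proves uniqueness for all but finitely many amplitudes in the peak-limited scalar case, if the number of levels is even or the extreme thresholds are asymmetric.
- Sec. III-D bounds the support size and discusses the limits of these results.

### C. Notation

Logarithms are natural, $[k]=\{1,\dots,k\}$, and $D(\cdot\|\cdot)$ is relative entropy. The *row* of $x$ is the vector $W_x=P_{Y|X}(\cdot|x)$. Quotients and logarithms of vectors are taken entrywise, and $\odot$ is the entrywise product. The standard normal density and distribution function are $\varphi$ and $\Phi$. The distribution function of $\mathcal N(0,\Sigma)$ is $\Phi_\Sigma$, read as $1$ in dimension zero. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is.

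## II. Preliminaries

### A. KKT Conditions

For a positive pmf $q$ on $\mathcal Y$ and $\gamma\ge0$, put
$$
f(x)=D(W_x\|q)-\gamma c(x),\qquad \mathcal A=\operatorname*{arg\,max}_{x\in\mathcal X}f(x). \tag{4}
$$
The following lemma is standard.

**Lemma 1.** *If (3) is attained, there are $q>0$ and $\gamma\ge0$ with the following property. A feasible input is optimal if and only if it is concentrated on $\mathcal A$, has output law $q$, and satisfies $\gamma(\mathbb E[c(X)]-\Gamma)=0$.*

*Proof.* Let $\gamma$ be a supergradient at $\Gamma$ of the concave nondecreasing capacity-cost function. An optimal input maximizes $I(X;Y)-\gamma\mathbb E[c(X)]$ and satisfies the last condition. Let $q$ be its output law. Moving a small mass to $x$ gives $f(x)\le C-\gamma\Gamma$, which also forces $q>0$. The claim now follows from $I(X;Y)=\mathbb E[D(W_X\|q)]-D(P_Y\|q)$. ∎

### B. Normal Distribution Functions

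A function on $\mathcal X$ is of *normal type* if it is a finite sum $\sum_l a_l(x)\Phi_{\Sigma_l}(b_l(x))$, where $a_l$ and $b_l$ are semialgebraic and the $\Sigma_l$ are constant positive definite matrices.

**Lemma 2.** *Let the cells of $Q$ be built from the half-spaces $\{v:\mathsf V_jv\le\tau_j\}$. Then each $W_x(y)$ is a linear combination, with coefficients depending only on $Q$, of the functions*
$$
\Phi_{\Sigma_B}\big(\tau_B-\mathsf V_B(\mathsf Hx+s)\big),\qquad \Sigma_B=\mathsf V_B\mathsf K\mathsf V_B^{\mathsf T}, \tag{5}
$$
*where $B$ ranges over the index sets for which $\mathsf V_B$ has independent rows. In particular, $W_x(y)$ is of normal type.*

*Proof.* We use the relations of [16]. Let $h_j$ be the indicator of the $j$th half-space. The indicator of a cell is a linear combination of products $\prod_{j\in B}h_j$.

Suppose that $\sum_{j\in B}\alpha_j\mathsf V_j=0$ with $\alpha\neq0$. Changing the sign of $\alpha$ if needed, we have $\sum_j\alpha_j(\mathsf V_jv-\tau_j)\le0$ for all $v$. Hence $\prod_{\alpha_j>0}(1-h_j)\prod_{\alpha_j\le0}h_j=0$ almost everywhere. This expresses $\prod_{j\in B}h_j$ through shorter products. Iterate and take expectations. ∎

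Let $\xi\sim\mathcal N(0,\Sigma)$ in $\mathbb R^k$. For $I\subseteq[k]$ and $j\notin I$, define
$$
J_I(b)=\mathbb P[\xi_l\le b_l\ \ \forall l\notin I\mid \xi_I=b_I],\qquad
z_{I,j}(b)=\frac{b_j-\mathbb E[\xi_j\mid\xi_I=b_I]}{\sqrt{\operatorname{Var}(\xi_j\mid\xi_I)}} .
$$
Thus $J_\emptyset=\Phi_\Sigma$, $J_{[k]}=1$, and each $z_{I,j}$ is a linear form. Let $J$ be the column vector $(J_I)_I$. Let $\mathsf E_{I,j}$ be the matrix whose only nonzero entry is a $1$ in row $I$ and column $I\cup\{j\}$. Set
$$
\omega_b(v)=\sum_{I,\ j\notin I}\mathsf E_{I,j}\,\varphi(z_{I,j}(b))\,z_{I,j}(v),\qquad v\in\mathbb R^k .
$$
Differential systems of the following kind are used to compute orthant probabilities [17].

**Lemma 3.** *The derivative of $J$ at $b$ in direction $v$ is $\omega_b(v)J(b)$. Moreover, $\omega_b(v)$ and $\omega_b(v')$ commute for all $v,v'$.*

*Proof.* Fix $I$ and put $r_j=b_j-\mathbb E[\xi_j\mid\xi_I=b_I]$. Then $J_I$ is the distribution function of the residuals $\xi_j-\mathbb E[\xi_j\mid\xi_I]$, $j\notin I$, evaluated at $(r_j)_j$. Differentiating in each $r_j$ gives $dJ_I=\sum_jJ_{I\cup\{j\}}\,d\Phi(z_{I,j})$.

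The only possibly nonzero entries of the commutator are in positions $(I,I\cup\{j,l\})$. Such an entry is the value at $(v,v')$ of
$$
d\Phi(z_{I,j})\wedge d\Phi(z_{I\cup\{j\},l})+d\Phi(z_{I,l})\wedge d\Phi(z_{I\cup\{l\},j}).
$$
If $p$ is the joint density of the $j$th and $l$th residuals, the two terms are $p(r_j,r_l)\,dr_j\wedge dr_l$ and $p(r_j,r_l)\,dr_l\wedge dr_j$. They cancel. ∎

### C. Geometric Preliminaries

*Definable* will mean definable in the Pfaffian closure of the real field. This structure is o-minimal [18] and has analytic cell decomposition [19]. It contains the semialgebraic sets, $\exp$ and $\log$. It also contains each $\Phi_\Sigma$, because Lemma 3 makes the functions $\varphi(z_{I,j})$ and $J_I$ a Pfaffian chain on $\mathbb R^k$. Definability is preserved by Boolean operations and by quantification over real variables. We use the following consequences [19], [20].

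- **(T1)** A definable set is a finite union of points and analytically embedded open boxes. In particular, it is Lebesgue null if it has empty interior, and an infinite definable subset of $\mathbb R$ contains an interval.
- **(T2)** If a definable system of conditions has a solution for every parameter in a nonempty open set, then on some open box of parameters a solution can be chosen analytically.
- **(T3)** In a definable family of finite sets, the cardinalities are bounded.

**Lemma 4.** *Given finitely many semialgebraic functions $a$ on $\mathcal X$, one can cover $\mathcal X$ by the images of finitely many semialgebraic charts $\sigma:U\to\mathcal X$, with $U$ open in some $\mathbb R^e$, $e\ge0$, such that the following holds. Each $a\circ\sigma$ is analytic, and for some real polynomial $R$ the number $a(\sigma(u))$ is a simple root of $R(u,\cdot)$ for all $u\in U$.*

*Proof.* Semialgebraic cell decomposition [21] gives charts on open boxes on which the functions are analytic. Choose a nonzero $R(u,T)$ vanishing at $T=a(\sigma(u))$, of least degree in $T$. Then $\partial_TR(u,a(\sigma(u)))$ vanishes only on a semialgebraic set of smaller dimension. Remove that set and cover it by induction on the dimension. ∎

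We always include the coordinate functions among the functions $a$.

### D. Differential-Algebraic Preliminaries

Let $\Omega$ be an open box with coordinates $\theta$, and let $\mathcal M$ be the field of quotients of real-analytic functions on $\Omega$. A *derivation* is an $\mathbb R$-linear map $\delta:\mathcal M\to\mathcal M$ with $\delta(ab)=a\,\delta b+b\,\delta a$. No continuity is required. The derivations form an $\mathcal M$-vector space $\mathfrak D$, which is closed under commutators and contains the partial derivatives $\partial_i=\partial/\partial\theta_i$.

Every derivation obeys the chain rule for rational functions. By implicit differentiation, it also does so for the functions $a\circ\sigma$ of Lemma 4 and their partial derivatives. It can violate the chain rule for $\log$, $\varphi$ and $\Phi_\Sigma$, and our proofs exploit this freedom.

Fix finitely many positive analytic functions $w_l$ on $\Omega$, and define
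$$
\psi_l(\delta)=\delta(\log w_l)-\frac{\delta w_l}{w_l}.
$$

**Lemma 5.** *Let $v_l$ be analytic on $\Omega$, with $\sum_lv_l\psi_l(\delta)=0$ for all $\delta\in\mathfrak D$. Then for each $\theta_0\in\Omega$, the function $\theta\mapsto\sum_lv_l(\theta_0)\log w_l(\theta)$ is constant.*

*Proof.* See Appendix A. ∎

Next, fix finitely many *blocks* $(\Sigma,b)$, each consisting of a positive definite $k\times k$ matrix and an analytic map $b:\Omega\to\mathbb R^k$. We call $k$ the size of the block. Stack their vectors $J(b)$ into one vector $J$, and their matrices $\omega_b(\delta b)$ into one block-diagonal matrix $\omega(\delta)$. The violation of the chain rule for $J$ is
$$
\Delta(\delta)=\delta J-\omega(\delta)J .
$$

The functions $z_{I,j}(b(\theta))$ are called *letters*. Choose representatives $t_1,\dots,t_r$, up to sign, of the nonconstant letters, and put $g_j=\varphi(t_j)$. Then
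$$
\omega(\delta)=\sum_{j=1}^r\mathsf N_j\,g_j\,\delta t_j ,
$$
where the constant matrix $\mathsf N_j$ has the entry $\pm1$ in each position whose letter is $\pm t_j$, and zeros elsewhere. The matrices $\mathsf N_j$ are strictly triangular. Let $\mathfrak u$ be the nilpotent real Lie algebra that they generate. Finally, let
$$
\mathfrak D_0=\{\delta\in\mathfrak D:\ \psi_l(\delta)=0\text{ for all }l,\quad \delta g_j=-t_jg_j\,\delta t_j\text{ for all }j\}.
$$
These are the derivations that obey the chain rule for the chosen logarithms and Gaussian densities.

**Proposition 1.** *Both $\Delta(\mathfrak D)$ and $\Delta(\mathfrak D_0)$ equal the $\mathcal M$-span of $\{\mathsf XJ:\mathsf X\in\mathfrak u\}$.*

*Proof.* See Appendix A. ∎

Since $\partial_i\in\mathfrak D_0$ and $\Delta(\partial_i)=0$, we may subtract $\sum_i(\delta\theta_i)\partial_i$ from a derivation in $\mathfrak D_0$. Therefore
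$$
\text{for each }\mathsf X\in\mathfrak u\text{ there is }\delta\in\mathfrak D_0\text{ with }\Delta(\delta)=\mathsf XJ\text{ and }\delta\theta=0. \tag{6}
$$

## III. Properties of the Capacity-Achieving Distributions

### A. Discreteness

**Theorem 1.** *Consider a channel with finite output alphabet whose transition probabilities are of normal type on the semialgebraic set $\mathcal X$. For every semialgebraic $c$, every $q>0$ and every $\gamma\ge0$, the set of rows $\{W_x:x\in\mathcal A\}$ is finite.*

*Proof.* Suppose not. Apply Lemma 4 to $c$ and to all the semialgebraic functions that occur in $W$. The set $\mathcal A$ is definable. By (T1), there are a chart $\sigma$, a set $\mathcal Y_+\subseteq\mathcal Y$ and an analytic map $u:\Omega\to U$ such that $\sigma(u(\theta))\in\mathcal A$ for all $\theta$, the row $w(\theta)=W_{\sigma(u(\theta))}$ has support $\mathcal Y_+$ for all $\theta$, and $w$ is not constant.

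Let $F$ be $f\circ\sigma$ with the relative entropy summed over $\mathcal Y_+$ only. It is analytic near each $u(\theta)$. An omitted probability is analytic, nonnegative and zero at $u(\theta)$, so it vanishes there to second order. Its contribution to $f\circ\sigma$ is thus $o(\|u-u(\theta)\|)$. Consequently $F(u(\theta))$ is constant and $\nabla F(u(\theta))=0$.

Apply Proposition 1 to the functions $w_y$, $y\in\mathcal Y_+$, and to the blocks that occur in $W$, composed with $\sigma\circ u$. Given $\delta\in\mathfrak D$, choose $\delta_0\in\mathfrak D_0$ with $\Delta(\delta_0)=\Delta(\delta)$, and put $\delta'=\delta-\delta_0$. Then $\delta'$ obeys the chain rule for $W$ and $c$, and $\psi_y(\delta')=\psi_y(\delta)$. Since
$$
\delta'(w_y\log w_y)=(1+\log w_y)\,\delta'w_y+w_y\psi_y(\delta'),
$$
we obtain
$$
0=\delta'\big(F(u)\big)=\nabla F(u)\cdot\delta'u+\sum_{y\in\mathcal Y_+}w_y\psi_y(\delta')=\sum_{y\in\mathcal Y_+}w_y\psi_y(\delta).
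$$
By Lemma 5, $\sum_yw_y(\theta_0)\log w_y(\theta)$ does not depend on $\theta$. Comparing with its value at $\theta=\theta_0$ gives $D(w(\theta_0)\|w(\theta))=0$. So $w$ is constant, a contradiction. ∎

**Corollary 1.** *For every channel (1), there is a finite set of rows that contains $W_X$ almost surely for every capacity-achieving $X$.*

*Suppose also that the cells of $Q$ are convex, and that for no $x\ne0$ does translation by $\mathsf Hx$ preserve the closure of every cell. Then all capacity-achieving distributions are supported on one finite subset of $\mathcal X$, and they form a polytope. For the receiver (2), this holds whenever $\mathsf{VH}$ has rank $d$.*

*Proof.* The first claim combines Lemmas 1 and 2 with Theorem 1. For the second, by Lemma 1 it suffices to show that $x\mapsto W_x$ is injective.

Replace the cells by their closures. Let $W_x=W_{x'}$ and $e=\mathsf H(x'-x)$. Take an interior point $v$ of any cell $P$. The ray from $v$ in direction $e$ eventually stays in some cell $P'$, and convexity gives $P'\subseteq P'-e$. The equality of the rows says that these two sets have the same Gaussian measure, so they coincide. Hence $P'$ contains $v$, and $P'=P$. Thus $e$ preserves every cell, and $x=x'$. ∎

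### B. Uniqueness for Vector Inputs

**Theorem 2.** *Fix $\mathcal X$, $c$, $\Gamma$, $\mathsf K$ and a comparator receiver (2). Assume that $m\ge2d+2$, and that for some set $B_0$ of $m$ comparators every square submatrix of $\Sigma_{B_0}=\mathsf V_{B_0}\mathsf K\mathsf V_{B_0}^{\mathsf T}$ is nonsingular. Then, for Lebesgue-almost every $(\mathsf H,s)$, there is at most one capacity-achieving distribution.*

Positive definite matrices without vanishing minors exist, for example the Hilbert matrix. So the covariance condition holds for almost every $\mathsf V$ with at least $m$ rows. If each receive dimension has its own ADC, it holds for almost every $\mathsf K$.

The proof constructs a derivation that acts like a perturbation of a single row of the channel. Nonuniqueness forces the capacity to ignore this perturbation, whereas mutual information is strictly convex in that row. The construction needs the following lemma.

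**Lemma 6.** *Let $\Sigma$ be an $m\times m$ positive definite matrix without vanishing minors. Let $\mathcal K$ be a space of linear forms on $\mathbb R^m$ with $m\ge2\dim\mathcal K+2$. There is an ordering $j_1,\dots,j_m$ of $[m]$ such that, with $I_n=\{j_1,\dots,j_n\}$ and $\eta_n=z_{I_{n-1},j_n}$:*

1. *$\eta_n\notin\mathcal K$ for all $n$;*
2. *for $n\ge2$, $\eta_n\pm z_{\emptyset,j}\notin\mathcal K$ for all $j\in I_n$;*
3. *for $n\ge2$, $\eta_n\pm z_{I_n\setminus\{j\},j}\notin\mathcal K$ for all $j\in I_{n-1}$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* Write $\theta=(\mathsf H,s)$.

**Step 1: an exceptional set.** A set $B$ of size $m$ in (5), together with an ordering $j_1,\dots,j_m$ of its elements, gives the *flag vector*
$$
\big(z_{\{j_1,\dots,j_{n-1}\},j_n}(b)\big)_{n\in[m]},\qquad b=\tau_B-\mathsf V_B(\mathsf Hx+s).
$$
It is an invertible affine function of $\mathsf Hx+s$. Let $\mathcal E$ be the set of $\theta$ for which two distinct points $x,x'\in\mathbb R^d$ have flag vectors that agree up to the order and signs of their entries.

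For fixed $x\ne x'$, the linear map $\theta\mapsto(\mathsf Hx+s,\mathsf Hx'+s)$ is onto $\mathbb R^{2m}$. So each of the finitely many possible agreements has codimension $m$ in $\theta$. Hence $\mathcal E$ is semialgebraic of codimension at least $m-2d>0$, and it is nowhere dense.

**Step 2: an analytic family.** Almost every $\mathsf H$ has rank $d$, and then $\mathsf{VH}$ does too. Suppose that there are two optimal inputs. By Corollary 1, their average has finitely many distinct mass points $x_1,\dots,x_N$, with masses $P_i>0$. Let $\lambda$ be the difference of the two inputs, indexed so that $\lambda_1\ne0$. Write $W_i=W_{x_i}$ and $c_i=c(x_i)$. Lemma 1 gives
$$
\begin{gathered}
\sum_iP_i=1,\qquad q=\sum_iP_iW_i,\qquad f(x_i)=\mu:=\max_{\mathcal X}f,\\
\sum_i\lambda_iW_i=0,\qquad \gamma\Big(\sum_iP_ic_i-\Gamma\Big)=0,\qquad\gamma\sum_i\lambda_ic_i=0 .
\end{gathered}\tag{7}
$$
These imply $\sum_i\lambda_i=0$ and $N\ge2$.

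For each $N$, the set of $\theta$ that admit such data is definable. By (T1), it suffices to show that it has empty interior. Otherwise, (T2) gives a box $\Omega$, disjoint from $\mathcal E$, on which all the data are analytic in $\theta$ and $x_i=\sigma_i(u_i(\theta))$ for fixed charts $\sigma_i$ from Lemma 4. Put $F_i=f\circ\sigma_i$. Maximality gives
$$
\nabla F_i(u_i)=0,\qquad\nabla^2F_i(u_i)\preceq0. \tag{8}
$$

**Step 3: a derivation that perturbs one row.** In Sec. II-D, take the $w_l$ to be all the entries of $q,W_1,\dots,W_N$. Take one block $(i,B)$ for each function (5) at each $x_i$.

Let $b$ be the argument of the block $(1,B_0)$, and let $\mathcal K$ be the space of linear forms that are constant along $b(\theta)$. The Jacobian of $b$ in $s$ is $-\mathsf V_{B_0}(\mathsf I+\mathsf H\,\partial x_1/\partial s)$, which has rank at least $m-d$. So $\dim\mathcal K\le d$, and Lemma 6 applies.

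By its first property, each letter $\eta_n(b)$ is nonconstant, hence equal to $\pm t_j$ for some $j$. Let $\mathsf M_n=\pm\mathsf N_j$, with the same sign. Define elements of $\mathfrak u$ by
$$
\mathsf X_1=\mathsf M_1,\qquad \mathsf X_n=\mathsf X_{n-1}\mathsf M_n-\mathsf M_n\mathsf X_{n-1}.
$$
In the block $(1,B_0)$, for $n\ge2$,
$$
[\mathsf X_n]_{\emptyset,I_n}=\sum_{j\in I_n}[\mathsf X_{n-1}]_{\emptyset,I_n\setminus\{j\}}[\mathsf M_n]_{I_n\setminus\{j\},I_n}-\sum_{j\in I_n}[\mathsf M_n]_{\emptyset,\{j\}}[\mathsf X_{n-1}]_{\{j\},I_n}.
$$
The second sum vanishes by property 2. In the first sum only $j=j_n$ contributes, by property 3. Induction gives $[\mathsf X_m]_{\emptyset,[m]}=1$.

The matrix $\mathsf X_m$ is a signed sum of products of $\mathsf M_1,\dots,\mathsf M_m$ in various orders, and each factor enlarges the index set by one element. So $\mathsf X_m$ vanishes on blocks of size less than $m$. In a block of size $m$, only the entry $(\emptyset,[m])$ can be nonzero. For it to be nonzero, a flag vector of that block must agree with $(\eta_n(b))_n$ up to order and signs. Since $\Omega\cap\mathcal E=\emptyset$, this is impossible for $i\neq1$.

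Take $\delta$ from (6) with $\mathsf X=\mathsf X_m$. Since $J_{[m]}=1$, the chain rule holds for all entries of $J$, except that constants are added to some entries $J_\emptyset$ that belong to $x_1$. Put $\zeta_i=\delta u_i$ and $v_i=\nabla W_i\,\zeta_i$, with gradients taken in the chart. By Lemma 2,
$$
\delta W_i=v_i+\mathbf 1_{\{i=1\}}\chi \tag{9}
$$
for a constant vector $\chi\in\mathbb R^{\mathcal Y}$. Its entries sum to zero, because those of $W_1$ sum to one. Also $\chi\ne0$, because $\Phi_{\Sigma_{B_0}}(b)$ is a sum of entries of $W_1$, and the corresponding sum of entries of $\chi$ equals $1$.

By Lemma 3, the gradients $\nabla W_i$ involve only those $J_I$ with $I\neq\emptyset$. So $\delta$ obeys the chain rule for them.

**Step 4: first order.** Put $\rho=\delta q/q$, $L=\log(W_1/q)$ and
$$
G_i=\langle W_i,\rho\rangle+c_i\,\delta\gamma+\delta\mu .
$$
Applying $\delta$ to $F_i(u_i)=\mu$ and using (8) and (9) gives $G_i=\mathbf 1_{\{i=1\}}\langle\chi,L\rangle$.

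By (7), either $\gamma\equiv0$, or else $\sum_iP_ic_i\equiv\Gamma$ and $\sum_i\lambda_ic_i\equiv0$. In both cases
$$
\delta\gamma\cdot\sum_i\lambda_ic_i=0,\qquad\delta\gamma\cdot\delta\Big(\sum_iP_ic_i\Big)=0. \tag{10}
$$
Hence $\sum_i\lambda_iG_i=0$. Since $\lambda_1\ne0$, we get $\langle\chi,L\rangle=0$ in $\mathcal M$, and so $G_i=0$ for all $i$. Applying $\delta$ to $\langle\chi,L\rangle=0$ yields
$$
\langle\chi,v_1/W_1\rangle=\langle\chi,\rho\rangle-\langle\chi,\chi/W_1\rangle. \tag{11}
$$

**Step 5: second order.** The equality in (8) reads
$$
\sum_y\nabla W_i(y)\log\frac{W_i(y)}{q(y)}=\gamma\nabla c_i .
$$
Apply $\delta$ and take the inner product with $\zeta_i$. This gives
$$
\zeta_i^{\mathsf T}\nabla^2F_i\,\zeta_i+\mathbf 1_{\{i=1\}}\langle\chi,v_1/W_1\rangle=\langle v_i,\rho\rangle+\delta\gamma\,\delta c_i .
$$
Multiply by $P_i$, sum over $i$, and add $\sum_i(\delta P_i)G_i=0$ to the right side. By (7), (9) and (10), the right side becomes $\langle\delta q-P_1\chi,\rho\rangle$. Substituting (11) and completing the square, we find
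$$
\sum_iP_i\,\zeta_i^{\mathsf T}\nabla^2F_i\,\zeta_i
=\sum_y\frac{(\delta q(y)-P_1\chi_y)^2}{q(y)}+P_1\sum_y\chi_y^2\Big(\frac1{W_1(y)}-\frac{P_1}{q(y)}\Big).
$$
Evaluate this identity at a point of $\Omega$ where all its terms are defined. The left side is nonpositive by (8). The right side is positive, because $\chi\ne0$ and $q(y)>P_1W_1(y)$ for all $y$. This contradiction proves the theorem. ∎

### C. Uniqueness for Scalar Inputs

In one dimension, Proposition 1 can be combined with the total positivity approach of [1]. Only the amplitude then needs to vary.

**Theorem 3.** *Let $Y=Q(X+Z)$ with $Z\sim\mathcal N(0,1)$, $|X|\le A$, and no average constraint. Let $Q$ have $k\ge2$ levels, with thresholds $\tau_1<\dots<\tau_{k-1}$. Assume that $k$ is even or that $\tau_1+\tau_{k-1}\ne0$. Then, for all but finitely many $A>0$, the capacity-achieving distribution is unique.*

*Proof.* The Gaussian kernel is strictly totally positive [22]. Integrating over the cells shows that all minors of $[W_{x_i}(y)]$ are positive when $x_1<x_2<\cdots$. So any $k$ distinct rows are independent, and by Lemma 1 uniqueness holds whenever $|\mathcal A|\le k$.

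Put $L_x=\log(W_x/q)$. An optimal input has at least two mass points. If $x$ is the smallest, positivity of the $2\times2$ minors shows that $L_x(y)$ is strictly decreasing in $y$. Hence
$$
f'(x)=\sum_{l=1}^{k-1}\varphi(\tau_l-x)\big(L_x(l+1)-L_x(l)\big)<0,
$$
which forces $x=-A$. In the same way, $A\in\mathcal A$ and $L_A$ is strictly increasing. This is the endpoint argument used in [1].

The law $q$ is the unique minimizer of $q'\mapsto\max_{|x|\le A}D(W_x\|q')$, so it is definable in $A$. Suppose that $|\mathcal A|>k$ for infinitely many $A$. By (T1) and (T2), there is an interval $\Omega$ of amplitudes on which $q$, $C$ and points $-A=x_1<\dots<x_{k+1}=A$ of $\mathcal A$ are analytic. Cramer's rule gives $\sum_i\lambda_iW_{x_i}=0$, with nonzero $\lambda_i$ of alternating signs.

By reflection, assume $\tau_1+\tau_{k-1}\ge0$. Use the blocks of size one with letters $\tau_l-x_i$, and let the $w_l$ be the entries of $q$ and of the $W_{x_i}$. The largest letter, $t=\tau_{k-1}+A$, is nonconstant and occurs once. The letter $-t$ occurs only if $\tau_1+\tau_{k-1}=0$, and then only as $\tau_1-A$. Let $\varepsilon=1$ in that case, and $\varepsilon=0$ otherwise.

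Take $\delta$ from (6), with $\mathsf X$ the matrix $\mathsf N_j$ of the letter $t$. Apply it to $D(W_{x_i}\|q)=C$. We have $f'(x_i)\,\delta x_i=0$ for every $i$, because $\delta A=0$ and the interior points are critical. Summing with the weights $\lambda_i$ removes the terms in $\delta q$ and $\delta C$, and leaves
$$
\lambda_1\big(L_{-A}(k-1)-L_{-A}(k)\big)+\varepsilon\lambda_{k+1}\big(L_A(2)-L_A(1)\big)=0 .
$$
Both brackets are positive. If $\varepsilon=0$, this is impossible. If $\varepsilon=1$, then $k$ is even, so $\lambda_1$ and $\lambda_{k+1}$ have the same sign, and it is again impossible. ∎

### D. Bounds on the Cardinality

**Corollary 2.** *Fix $Q$, $\mathsf K$, $\mathcal X$ and $c$. The number of rows used by capacity-achieving inputs is bounded uniformly in $\mathsf H$, $s$ and $\Gamma$. Outside the exceptional parameters of Theorems 2 and 3, and under their assumptions, an optimal input has at most $|\mathcal Y|+1$ mass points, and at most $|\mathcal Y|$ if there is no average constraint.*

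*Proof.* The finite sets of Theorem 1 form a definable family indexed by $(\mathsf H,s,q,\gamma)$, so (T3) gives the first claim. If the optimal input is unique, the vectors $(W_{x_i},c(x_i))$ at its mass points are independent, since by Lemma 1 a dependence would produce a second optimal input. ∎

We close with the scope of these results.

- **Analyticity alone does not give Theorem 1.** Let $|\mathcal Y|=3$, and let the rows run along a small closed curve $\{w:D(w\|q)=\epsilon\}$. This channel is analytic and has optimal inputs without atoms.
- **Uniqueness can fail for (1).** Take $d=m=3$, $\mathsf H=\mathsf K=\mathsf V=\mathsf I$, $s=\tau=0$ and $c=0$. Let $\mathcal X$ be the convex hull of the twelve points obtained from $(A,A,0)$ by permutations and sign changes. For uniform $q$ and small $A$, the function $f$ is strictly convex on $\mathcal X$, so $\mathcal A$ consists of these twelve points. The uniform input on them has output $q$. Twelve rows in $\mathbb R^8$ are dependent, so there are infinitely many optimal inputs.
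- **Some cases remain open.** We have not proved generic uniqueness for vector inputs when $m<2d+2$, or for per-antenna ADCs with independent noise. Corollary 1 does cover both cases. Quantizers with curved cells are not treated.

## Appendix A: Derivations and Normal Distribution Functions

We use three standard facts. A nonconstant element of $\mathcal M$ is transcendental over $\mathbb R$. A derivation can be prescribed arbitrarily on a transcendence basis. A derivation that preserves a subfield also preserves its finite extensions, commutes with the trace, and satisfies $\operatorname{Tr}(\delta a/a)=\delta(\operatorname{Nm}a)/\operatorname{Nm}a$, where $\operatorname{Nm}$ is the norm.

The next two lemmas are classical; compare [12].

**Lemma 7.** *A subspace of $\mathcal M^n$ that is stable under all $\partial_i$ has a basis of constant vectors.*

*Proof.* Take the basis in reduced row echelon form. A partial derivative of a basis vector lies in the subspace and vanishes in all pivot positions, so it is zero. ∎

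**Lemma 8.** *Let $v\in\mathcal M$, $a_l\in\mathcal M\setminus\{0\}$ and $\kappa_l\in\mathbb R$. If $\delta v=\sum_l\kappa_l\,\delta a_l/a_l$ for all $\delta\in\mathfrak D$, then $v$ is constant.*

*Proof.* Otherwise, extend $v$ to a transcendence basis, and let $\mathbb F$ be the field generated over $\mathbb R$ by the other basis elements. Take $\delta$ with $\delta v=1$ and $\delta\mathbb F=0$. The $a_l$ lie in an extension of $\mathbb F(v)$ of some finite degree $n$. Taking traces gives $n=\sum_l\kappa_lR_l'(v)/R_l(v)$, with rational functions $R_l$ over $\mathbb F$. The right side vanishes at $v=\infty$, a contradiction. ∎

Put $p_j=\Phi(t_j)$ and
$$
\alpha_j(\delta)=\frac{\delta g_j}{g_j}+t_j\,\delta t_j,\qquad\beta_j(\delta)=\delta p_j-g_j\,\delta t_j-p_j\alpha_j(\delta).
$$
The map $\Lambda=(\psi,\alpha,\beta)$ is $\mathcal M$-linear and vanishes on each $\partial_i$. The space $\mathfrak D_0$ is the kernel of $(\psi,\alpha)$. We claim that
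$$
\Lambda([\delta,\delta'])=\delta\Lambda(\delta')-\delta'\Lambda(\delta)-\big(0,\,0,\,\alpha(\delta)\odot\beta(\delta')-\alpha(\delta')\odot\beta(\delta)\big). \tag{12}
$$
Indeed, for a term $\eta(\delta)=a\,\delta b$ we have
$$
\delta\eta(\delta')-\delta'\eta(\delta)-\eta([\delta,\delta'])=\delta a\,\delta'b-\delta'a\,\delta b .
$$
This vanishes for every term of $\psi_l$ and $\alpha_j$. For $\beta_j$, substituting $\delta g_j=g_j\alpha_j(\delta)-g_jt_j\delta t_j$ turns the total into
$$
\alpha_j(\delta)(\delta'p_j-g_j\delta't_j)-\alpha_j(\delta')(\delta p_j-g_j\delta t_j)=\alpha_j(\delta)\beta_j(\delta')-\alpha_j(\delta')\beta_j(\delta).
$$

By (12), $\mathfrak D_0$ is closed under commutators, and $\Lambda([\partial_i,\delta])=\partial_i\Lambda(\delta)$. By Lemma 7, $\Lambda(\mathfrak D)$ is therefore spanned by the real space $\mathfrak g$ of its constant vectors.

*Proof of Lemma 5.* The vector $v(\theta)$ is orthogonal to the $\psi$-component of every element of $\mathfrak g$, for all $\theta$, and in particular for $\theta_0$. Hence $\sum_lv_l(\theta_0)\psi_l(\delta)=0$ for all $\delta$. Apply Lemma 8 to $\sum_lv_l(\theta_0)\log w_l$. ∎

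**Lemma 9.** *The map $\delta\mapsto(\delta p_j-g_j\,\delta t_j)_{j\in[r]}$ sends $\mathfrak D_0$ onto $\mathcal M^r$.*

*Proof.* We show that $\mathfrak n=\{\beta:(0,0,\beta)\in\mathfrak g\}$ equals $\mathbb R^r$. By (12),
$$
\alpha'\odot\beta-\alpha\odot\beta'\in\mathfrak n\qquad\text{for all }(\psi,\alpha,\beta),(\psi',\alpha',\beta')\in\mathfrak g. \tag{13}
$$
No $\alpha_j$ vanishes on all of $\mathfrak g$, since Lemma 8 would then make $t_j^2$ constant. Choose $(\psi',\alpha',\beta')\in\mathfrak g$ outside finitely many proper subspaces, so that every $\alpha'_j$ is nonzero, and $\alpha'_j=\alpha'_l$ only when $\alpha_j=\alpha_l$ on $\mathfrak g$.

Suppose that $\mathfrak n\ne\mathbb R^r$. By (13), the symmetric matrix $\operatorname{diag}(\alpha')$ preserves $\mathfrak n$, so it has an eigenvector $e\in\mathfrak n^\perp$. Let $T$ be the support of $e$, and fix $j\in T$. Then $\alpha_l=\alpha_j$ on $\mathfrak D$ for all $l\in T$. Pairing (13) with $e$ gives a real number $\nu$ such that
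$$
\sum_{l\in T}e_l\beta_l(\delta)=\nu\,\alpha_j(\delta)\qquad\text{for all }\delta\in\mathfrak D. \tag{14}
$$

Write $t=t_j$. By Lemma 8, the identity $\alpha_l=\alpha_j$ makes $t_l^2-t^2$ constant. This constant is nonzero for $l\ne j$, because $t_l\ne\pm t$. Hence $g_l=\kappa_lg_j$ with real $\kappa_l$, and $\delta t_l=(t/t_l)\,\delta t$. With $h=(\nu+\sum_le_lp_l)/g_j$, equation (14) becomes
$$
\delta h=\Big(th+\sum_{l\in T}e_l\kappa_l\frac t{t_l}\Big)\delta t .
$$
Every derivation that kills $t$ thus kills $h$, so $h$ is algebraic over $\mathbb R(t)$.

Choose $\delta$ with $\delta t=1$, and take the normalized trace down to $\mathbb R(t)$. For $l\ne j$, the element $t_l^2$ is not a square in $\mathbb R(t)$, so $1/t_l$ has trace zero. We obtain a rational function $R$ with
$$
R'(t)=tR(t)+e_j,\qquad e_j\ne0 .
$$
This is the equation in the classical proof that $\Phi$ is not elementary, and it has no rational solution. A complex pole of $R$ would have higher order on the left side, so $R$ is a polynomial. Comparing degrees then gives $R=0$ and $e_j=0$, a contradiction. ∎

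*Proof of Proposition 1.* The form $\sum_j\mathsf N_j\,dp_j$ on $\Omega$ is closed, and its values at any one point commute by Lemma 3. Fix $\theta_0\in\Omega$. By the Frobenius theorem, there is an analytic matrix $\mathsf S$ with $\partial_i\mathsf S=\omega(\partial_i)\mathsf S$ and $\mathsf S(\theta_0)=\mathsf I$. Then $J=\mathsf SJ(\theta_0)$. The form takes values in $\mathfrak u$, so $\mathsf S=\exp\mathsf T$ for an analytic map $\mathsf T:\Omega\to\mathfrak u$. Here $\exp$ is a polynomial, since the matrices are nilpotent.

Define
$$
\Xi(\delta)=\mathsf S^{-1}\big(\delta\mathsf S-\omega(\delta)\mathsf S\big),\qquad\text{so that}\qquad\Delta(\delta)=\mathsf S\,\Xi(\delta)\,\mathsf S^{-1}J. \tag{15}
$$
We have the finite expansions
$$
\mathsf S^{-1}\delta\mathsf S=\sum_{n\ge0}\frac{(-\operatorname{ad}\mathsf T)^n}{(n+1)!}\,\delta\mathsf T,\qquad \mathsf S^{-1}\omega(\delta)\mathsf S=\sum_{n\ge0}\frac{(-\operatorname{ad}\mathsf T)^n}{n!}\,\omega(\delta).
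$$
They show that $\Xi(\delta)\in\mathfrak u\otimes\mathcal M$, and that $\Xi(\delta)\equiv\delta\mathsf T-\omega(\delta)$ modulo $[\mathfrak u,\mathfrak u]\otimes\mathcal M$. Since $\Xi(\partial_i)=0$, the matrix $\mathsf T-\sum_j\mathsf N_jp_j$ is constant modulo $[\mathfrak u,\mathfrak u]$. Hence
$$
\Xi(\delta)\equiv\sum_j\mathsf N_j(\delta p_j-g_j\,\delta t_j)\quad\text{modulo }[\mathfrak u,\mathfrak u]\otimes\mathcal M. \tag{16}
$$

Let $\delta,\delta'\in\mathfrak D_0$. Then $\delta g_j\,\delta't_j=\delta'g_j\,\delta t_j$, and $\omega(\delta)$ commutes with $\omega(\delta')$ by Lemma 3. As operators on column vectors, therefore,
$$
[\delta-\omega(\delta),\ \delta'-\omega(\delta')]=[\delta,\delta']-\omega([\delta,\delta']).
$$
Conjugation by $\mathsf S$ turns $\delta-\omega(\delta)$ into $\delta+\Xi(\delta)$. Consequently
$$
\Xi([\delta,\delta'])=\delta\,\Xi(\delta')-\delta'\,\Xi(\delta)+[\Xi(\delta),\Xi(\delta')]. \tag{17}
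$$
Taking $\delta=\partial_i$ and using Lemma 7 gives $\Xi(\mathfrak D_0)=\mathfrak h\otimes\mathcal M$ for a real subspace $\mathfrak h\subseteq\mathfrak u$. Taking $\Xi(\delta)$ and $\Xi(\delta')$ constant in (17) shows that $\mathfrak h$ is a Lie subalgebra.

By (16) and Lemma 9, $\mathfrak h+[\mathfrak u,\mathfrak u]=\mathfrak u$. A subalgebra of a nilpotent Lie algebra with this property is the whole algebra. So
$$
\Xi(\mathfrak D_0)=\Xi(\mathfrak D)=\mathfrak u\otimes\mathcal M .
$$
Conjugation by $\mathsf S$ maps $\mathfrak u\otimes\mathcal M$ onto itself, and (15) finishes the proof. ∎

## Appendix B: Proof of Lemma 6

We choose $j_m,j_{m-1},\dots,j_1$ in this order. Let $I$ be the set of indices that remain, and let $n=|I|$. Let $\mathcal K_I$ consist of the forms in $\mathcal K$ that depend only on $b_I$, and put $\kappa=\dim\mathcal K_I$. We maintain the condition
$$
\kappa=0\quad\text{or}\quad n\ge2\kappa+2,
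$$
which holds at the start. When $n=1$, it gives $\kappa=0$, and hence property 1 for $\eta_1$. Now let $n\ge2$.

For $j\in I$, the form $z_{\emptyset,j}$ is a nonzero multiple of $b_j$, and $y_j:=z_{I\setminus\{j\},j}$ is a nonzero multiple of $(\Sigma_I^{-1}b_I)_j$, where $\Sigma_I$ is the principal submatrix on $I$. After the substitution $b_I=\Sigma_Ib'$, these $2n$ forms become multiples of the rows of $\Sigma_I$ and of the identity matrix. No minor of $\Sigma$ vanishes, so *any $n$ of the $2n$ forms are independent*.

Call $j$ *bad* if $\mathcal K_I$ contains a relation $y_j+\varepsilon z$, where $\varepsilon\in\{0,\pm1\}$ and $z$ is another of the $2n$ forms. Otherwise call $j$ *good*. A good choice of $j_n$ has the three required properties. If $\kappa=0$, every index is good, and we choose any.

Let $\kappa\ge1$. We claim that at most $2\kappa$ indices are bad. Otherwise we could pick $\kappa+1$ relations in succession, each with a leading form $y_j$ that is absent from the earlier ones. They involve at most $2\kappa+2\le n$ forms, so they would be independent, contradicting $\dim\mathcal K_I=\kappa$. Thus at least two indices are good.

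Next we find a good $j$ such that some form in $\mathcal K_I$ involves $b_j$. This is clear if no index is bad. If some index is bad, its relation omits at most one of the coordinates $b_j$, $j\in I$. Indeed, if it omitted two, it would give a dependence among at most $n$ of the $2n$ forms. So it involves the coordinate of one of the good indices.

Take that index as $j_n$. Removing it lowers both $n$ and $\kappa$ by one, so the condition is maintained. ∎
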